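# Minimal Penalties for ε-Sparse Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much regularization an ε-sparse mixture model needs in order to find the true number of components. Such a model pays only for weights above a threshold ε. When every component is charged, the smallest penalty on the log-likelihood that is eventually correct with probability one is known to be of order $\ln\ln N$, where $N$ is the sample size. We show that the threshold removes this barrier. For smooth, strongly identifiable families in any dimension, the minimal penalty has the exact order

$$\frac{\ln\ln N}{1+\epsilon\sqrt{N/\ln\ln N}}.$$

Thus a vanishing penalty can be strongly consistent, although a zero penalty is not. A vanishing penalty also suffices for univariate Gaussian mixtures with unknown means and variances. If the components must share their variance, the $\ln\ln N$ barrier can return.

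## 1 Introduction

The number of components of a mixture is commonly selected by subtracting a penalty per component from the log-likelihood. A large penalty hides real components, and a small one admits spurious ones. It is therefore useful to know the smallest penalty that gives the right answer.

For ordinary component counting this question is well understood. Keribin [12] proved consistency for suitable diverging penalties. Gassiat and van Handel [4] showed, for location mixtures with bounded parameters, that the minimal penalty for almost sure consistency is of order $\ln\ln N$. In particular, a constant penalty such as that of AIC fails. See [3] for a recent account of order estimation.

Another approach is to fit too many components and remove the surplus. This can be done with a prior [20], a smooth penalty on the weights [8], or a fusion penalty [17]. Phan and Idé [18] proposed to charge only the weights that exceed a threshold ε, and gave an exact algorithm for the resulting weight update. They introduced ε because a logarithm in the update prevents exact zeros, and did not study its statistical effect.

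This effect turns out to be large. Components below the threshold are free, so they can absorb the noise that would otherwise pay for a spurious component. The penalty only has to cover the advantage of splitting a true component over imitating that split with a small weight. We determine the order of this advantage for every small threshold. For $\epsilon=0$ we recover the rate of [4]. For fixed $\epsilon>0$ the advantage tends to zero, so it lies below the precision of first-order likelihood theory such as [4, 14]. To our knowledge, a minimal penalty has not previously been determined for a thresholded count.

## 2 Background: ε-sparse mixture models

Let $p_\theta$ be positive densities indexed by a compact convex set $\Theta\subset\mathbb R^d$. A $K$-component model $G$ is a list of weights $\pi_k\ge0$ summing to one and atoms $\theta_k\in\Theta$, which may coincide. We also write $G=\sum_k\pi_k\delta_{\theta_k}$ and $f_G=\int p_\theta\,dG$.

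The samples $x^{(1)},x^{(2)},\dots$ are independent with law $P$ and density $f_0=f_{G_0}$, where

$$G_0=\sum_{i=1}^{K_0}w_i\delta_{\xi_i},\qquad K_0<K,\qquad w_*=\min_i w_i>0 .$$

The $\xi_i$ are distinct interior points of $\Theta$. Let $P_N$ be the empirical measure and $L_N(G)=P_N\ln(f_G/f_0)$.

Call a component *heavy* if $\pi_k>\epsilon$ and *light* otherwise. Let $n_\epsilon(G)$ count the heavy components. We study

$$\max_G\ L_N(G)-\tau\,n_\epsilon(G),\tag{2.1}$$

where $\tau=\tau_N\ge0$ and $\epsilon=\epsilon_N\ge0$. The maximum exists by upper semicontinuity. The EM weight update for (2.1) minimizes $-\sum_k a_k\ln\pi_k+\tau|\{k:\pi_k>\epsilon\}|$, where the $a_k$ are the average responsibilities. This is problem (3.8) of [18]. On the scale of the total log-likelihood, the penalty per component is $N\tau$.

DEFINITION 1. *Problem (2.1) is strongly consistent if, almost surely, for all large $N$ every solution has $n_\epsilon=K_0$. It overestimates infinitely often if, almost surely, for infinitely many $N$ every solution has $n_\epsilon>K_0$.*

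Sections 3 and 4 use two assumptions.

**(A1)** The map $\theta\mapsto p_\theta(x)$ is $C^5$ near $\Theta$, and $F=1+\max_{|\alpha|\le5}\sup_{\theta\in\Theta}|\partial^\alpha p_\theta|/f_0$ belongs to $L^4(P)$.

**(A2)** The functions $\theta\mapsto\int g\,p_\theta$, for $g\in L^2(P)$, are dense in $C^4(\Theta)$.

Assumption (A2) is our form of strong identifiability. It holds whenever every polynomial in $\theta$ has an unbiased estimator in $L^2(P)$. Hence both assumptions hold for Gaussian components with known covariance in any dimension, and for Poisson components.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and set

$$h_\theta=\frac{p_\theta}{f_0}-1,\qquad h_G=\int h_\theta\,dG,\qquad \hat g(\theta)=\langle g,h_\theta\rangle,\qquad r=r_N=\sqrt{\frac{\ln\ln N}{N}} .$$

Let $V_1,\dots,V_{K_0}$ be a Voronoi partition of $\Theta$ generated by the $\xi_i$, and let $\rho(\theta)=\min_i|\theta-\xi_i|$. The positive constants $c,C$ are nonrandom, may change between lines, and do not depend on $N,\epsilon,\tau$.

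We use the following form of Strassen's law [13, 19]. Suppose $Y(x)$ takes values in a separable Banach space, is centered, has $P\|Y\|^2<\infty$, and satisfies the central limit theorem. Then, almost surely, the paths

$$t\mapsto(2N\ln\ln N)^{-1/2}\sum_{n\le Nt}Y(x^{(n)}),\qquad 0\le t\le1,\tag{2.2}$$

are uniformly bounded. Their uniform limit points are the paths $t\mapsto P[\gamma(t)Y]$, where $\gamma:[0,1]\to L^2(P)$ is absolutely continuous, $\gamma(0)=0$ and $\int\|\gamma'\|^2\le1$.

The central limit theorem holds for random functions on a compact Euclidean set whose supremum and Lipschitz constant are square integrable [9]. Under (A1), the law therefore applies to $\theta\mapsto h_\theta$ in $C^4(\Theta)$. It also applies to the centered versions of $\partial^\alpha h_\theta\,\partial^{\alpha'}h_{\theta'}$ and $\partial^\alpha h_\theta\,\partial^{\alpha'}h_{\theta'}/F$ for $|\alpha|,|\alpha'|\le4$.

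## 3 Minimal penalty for the ε-sparse problem

THEOREM 3.1. *Assume (A1) and (A2). There are constants $\epsilon_0,c_1,C_1>0$ such that the following hold whenever $0\le\epsilon_N\le\epsilon_0$ and $\tau_N\to0$.*

(i) *If $\tau_N\ge C_1r_N^3/(r_N+\epsilon_N)$ for large $N$, then (2.1) is strongly consistent.*

(ii) *If $\tau_N\le c_1r_N^3/(r_N+\epsilon_N)$ for large $N$, then (2.1) overestimates infinitely often.*

Multiplying by $N$ gives the rate in the abstract. For fixed $\epsilon>0$ it is of order $(\ln\ln N)^{3/2}/(\epsilon\sqrt N)$. The unknown constants are easy to avoid. For example, with $\epsilon_N=N^{-1/4}$, any constant $N\tau_N>0$ is strongly consistent for every $G_0$ covered by the theorem. Part (ii) with $\tau=0$ shows that simply thresholding the maximum likelihood weights is not strongly consistent.

We prove (i) here and (ii) in Section 4. The first two lemmas adapt familiar tools: an inverse inequality as in [5], and a localization argument as in [2]. Put $\mathcal B=\{u\in C^4(\Theta):\int u\,dG_0=0\}$.

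LEMMA 3.1. (i) *Every $u\in\mathcal B$ is a $C^4$ limit of functions $\hat g$ whose derivatives up to order four agree with those of $u$ at every $\xi_i$.*

(ii) *For every probability measure $G$ on $\Theta$, every $i$ and every $u\in C^4(\Theta)$,*

$$|G(V_i)-w_i|+\Big|\int_{V_i}(\theta-\xi_i)\,dG\Big|+\int\rho^2dG\le C\|h_G\|,\tag{3.3}$$

$$\Big|\int u\,d(G-G_0)\Big|\le C\|u\|_{C^4}\|h_G\|.\tag{3.4}$$

*Proof.* (i) By (A2), the functions $\hat g$ form a dense subspace of $\mathcal B$. Evaluation of the stated derivatives is a continuous linear map of finite rank, so it has the same range on this subspace as on $\mathcal B$. We correct each approximant using a linear right inverse with values in the subspace.

(ii) Take a smooth function that equals $|\theta-\xi_i|^2$ near each $\xi_i$ and is positive elsewhere. An approximant from (i) with $C^4$ error $\eta$ differs from it by at most $C\eta\rho^4$. We obtain $g_*$ such that $c\rho^2\le\hat g_*\le C\rho^2$ and $\nabla^2\hat g_*(\xi_i)=2I$. Hence

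$$c\int\rho^2dG\le\langle g_*,h_G\rangle\le C\|h_G\|.$$

For any $u$, Taylor's formula gives

$$\int u\,d(G-G_0)=\sum_i\Big[u(\xi_i)\big(G(V_i)-w_i\big)+\nabla u(\xi_i)\cdot\!\int_{V_i}(\theta-\xi_i)\,dG\Big]+O\Big(\|u\|_{C^2}\!\int\rho^2dG\Big).$$

For $u=\hat g$ the left side is $\langle g,h_G\rangle$. Prescribing the values and gradients of $\hat g$ at the $\xi_i$ isolates each remaining term of (3.3). The same expansion then gives (3.4). □

Define $Q_N(G)=P_Nh_G-\frac12\|h_G\|^2$.

LEMMA 3.2. *Fix $A>0$. Almost surely, for all large $N$:*

(i) *$L_N(G)\le Cr\|h_G\|-c\|h_G\|^2$ for all $G$.*

(ii) *$|L_N(G)-Q_N(G)|\le C_Ar^3$ whenever $\|h_G\|\le Ar$.*

(iii) *If $\tau_N\to0$ and $K\epsilon\le w_*/4$, every solution $G$ of (2.1) has heavy components of total weight at least $w_*/4$ in each $V_i$. Moreover, $\|h_G\|\le Cr$ and $\tau(n_\epsilon(G)-K_0)\le Cr^2$.*

*Proof.* Note that $h_G=\int h_\theta\,d(G-G_0)$. Apply (3.4) and Strassen's law, using (3.4) once in each variable for the products. This gives

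$$|h_G|\le CF\|h_G\|,\qquad |P_Nh_G|\le Cr\|h_G\|,$$

$$|(P_N-P)h_G^2|+|(P_N-P)(h_G^2/F)|\le Cr\|h_G\|^2 .$$

(i) Since $\max(1,1+h_G)\le F$, we have $\ln(1+h_G)\le h_G-h_G^2/(2F)$. Also,

$$\|h_G\|^4\le P(h_G^2/F)\,P(h_G^2F)\le C\|h_G\|^2P(h_G^2/F).$$

Together these prove (i).

(ii) By the Borel–Cantelli lemma, $\max_{n\le N}F(x^{(n)})=o(N^{1/4})$. Thus $h_G$ tends to zero uniformly on the sample. The claim follows from $|\ln(1+h)-h+h^2/2|\le|h|^3$ for small $h$, and from $P_NF^3\to PF^3$.

(iii) Comparison with $G_0$ gives $L_N(G)\ge\tau(n_\epsilon(G)-K_0)\ge-K_0\tau$. By (i), $\|h_G\|\to0$, so each cell eventually has mass at least $w_*/2$. The light components carry at most $w_*/4$. Hence each cell has the stated heavy mass, $n_\epsilon(G)\ge K_0$, and $L_N(G)\ge0$. A second use of (i) finishes the proof. □

The idea for the upper bound is to replace two heavy atoms by one heavy and one light atom with the same mass, mean and variance. The light atom can be placed on either side. The two choices bracket the original third moment, and so one of them loses very little likelihood.

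*Proof of Theorem 3.1 (i).* Take $\epsilon_0\le w_*/(4K)$ and a large constant $A\ge1$. If $\epsilon\le Ar$, then $\tau\ge C_1r^2/(1+A)$, and Lemma 3.2 (iii) gives the result for large $C_1$.

Now let $\epsilon>Ar$, and suppose that a solution $G$ has $n_\epsilon(G)>K_0$. Some cell $V_i$ contains two heavy atoms. Let $m$ be their total weight and $\bar\theta$ their weighted mean. They lie on a line $\bar\theta+te$ with $|e|=1$. Let $b$ be the sum of their weights times $t^2$. By (3.3), $b\le Cr$ and $|\bar\theta-\xi_i|^2\le Cr/\epsilon$.

For $w\in[\epsilon,m-\epsilon]$, let $\nu_w$ place the weights $w$ and $m-w$ at

$$t=\sqrt{\frac{b(m-w)}{mw}}\qquad\text{and}\qquad t=-\sqrt{\frac{bw}{m(m-w)}},$$

respectively. The original pair is one of these measures. All of them have moments $m,0,b$ of orders $0,1,2$. They are supported in $|t|\le\sqrt{b/\epsilon}$, and hence in $\Theta$ if $A$ is large. The third moment is

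$$\int t^3d\nu_w=\frac{b^{3/2}(m-2w)}{\sqrt{mw(m-w)}},$$

which is nonincreasing in $w$.

Let $G_+$ and $G_-$ be obtained by replacing the pair with $\nu_\epsilon$ and $\nu_{m-\epsilon}$. Both have fewer heavy components than $G$. By monotonicity, some convex combination $\bar G=\lambda G_++(1-\lambda)G_-$ has the same moments as $G$ up to order three. Taylor expansion at $\bar\theta$ gives

$$\|h_{G_\pm}-h_G\|^2\le C\frac{b^3}{\epsilon},\qquad\Big|\int u\,d(\bar G-G)\Big|\le C\|u\|_{C^4}\frac{b^2}{\epsilon}.\tag{3.5}$$

In particular $\|h_{G_\pm}\|\le Cr$. Choose $u(\theta)=P_Nh_\theta-\langle h_G,h_\theta\rangle$, so that $\|u\|_{C^4}\le Cr$. Then

$$Q_N(G_\pm)-Q_N(G)=\int u\,d(G_\pm-G)-\tfrac12\|h_{G_\pm}-h_G\|^2 .$$

By (3.5), the $\lambda$-average of these two differences is at least $-Cr^3/\epsilon$. By Lemma 3.2 (ii), one of $G_\pm$ therefore has $L_N(G_\pm)\ge L_N(G)-Cr^3/\epsilon$. It saves a penalty of at least $\tau\ge C_1r^3/(2\epsilon)$. For large $C_1$ this contradicts the optimality of $G$. □

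The constant $C_1$ does not depend on $K$. Part (i) thus also holds for growing $K=K_N$, provided $K_N\epsilon_N\le w_*/4$.

## 4 Matching lower bound for the penalty

Our strategy is to find infinitely many sample sizes at which an even split of one component is nearly optimal among all mixing measures. We certify this with a quadratic analogue of Lindsay's gradient function [16], constructed like the dual certificates of super-resolution [1]. These sample sizes are characterized by the near vanishing of one scalar, so we locate them by a sign change.

Translate so that $\xi_1=0$. Let $\mathcal S$ be the span of the functions $\partial^\alpha h_{\xi_i}$ with $|\alpha|\le1$. By Lemma 3.1 (i), the only linear relation among the $\partial^\alpha h_{\xi_i}$ with $|\alpha|\le4$ is $\sum_iw_ih_{\xi_i}=0$. Hence each $Z\in\mathcal B$ defines a linear functional on their span by $Z[\partial^\alpha h_{\xi_i}]=\partial^\alpha Z(\xi_i)$. We write $\partial_v$ for the derivative along $v\in\mathbb R^d$.

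LEMMA 4.1. *There are $g_1,g_2\in L^2(P)$, a ball $\mathcal U\subset\mathcal B$ centered at $\hat g_1$, and Lipschitz maps $s:\mathcal U\to\mathcal S$ and $v:\mathcal U\to\mathbb R^d$ with $|v|^2\ge\frac12$, with the following properties. For $Z\in\mathcal U$ put*

$$\psi=s+\tfrac12\partial_v^2h_0,\qquad\Phi=Z-\hat\psi,\qquad\beta(Z)=\partial_v^3\Phi(0).$$

(i) *$\Phi$ and $\nabla\Phi$ vanish at every $\xi_i$, and $\nabla^2\Phi(0)v=0$.*

(ii) *$\beta$ is Lipschitz, and $\beta(\hat g_1+t\hat g_2)=t$ for small $t$.*

(iii) *$\Phi\le C\beta^4-c\rho^4$ on $\Theta$.*

*Proof.* Write $\theta=(y,z)\in\mathbb R\times\mathbb R^{d-1}$. Take a smooth function that equals $-y^4-|z|^2$ near $0$, equals $-|\theta-\xi_i|^2$ near each other $\xi_i$, and is negative elsewhere. Lemma 3.1 (i) gives $\hat g_0\le-c\rho^4$ with the same derivatives up to order four at the true atoms. Set $g_1=g_0+\frac12\partial_{e_1}^2h_0$.

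(i) Consider $J_Z(s,v)=Z[\psi]-\frac12\|\psi\|^2$ on $\mathcal S\times\mathbb R^d$. Its critical point equations are exactly those in (i). For $Z=\hat g_1$, the point $(0,e_1)$ is critical, with $\Phi=\hat g_0$. The second derivative there in a direction $(\dot s,\dot v)\ne0$ is

$$\partial_{\dot v}^2\hat g_0(0)-\|\dot s+\partial_{e_1}\partial_{\dot v}h_0\|^2 .$$

This is negative, because $\nabla^2\hat g_0(0)\preceq0$ and the function inside the norm is nonzero by linear independence. The implicit function theorem gives $(s,v)$ as a smooth function of finitely many derivatives of $Z$.

(ii) The function $\beta$ is likewise smooth in finitely many derivatives of $Z$. Choose $\hat g_2$ with all derivatives up to order two zero at the true atoms, and with $\partial_{e_1}^3\hat g_2(0)=1$. Adding $t\hat g_2$ to $\hat g_1$ leaves $J_Z$ unchanged and gives $\beta=t$.

(iii) Near $0$, use the coordinates $\theta=yv+(0,z)$. By (i), the Taylor expansion of $\Phi$ has no constant, linear, $y^2$ or $yz$ terms. Given $\eta>0$, we can shrink the neighborhood of $0$ and the ball $\mathcal U$ so that

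$$\Phi\le\tfrac16\beta y^3-y^4-|z|^2+\eta\big(|z|^2+y^2|z|+y^4\big).$$

For small $\eta$, Young's inequality bounds this by $C\beta^4-c|\theta|^4$. Near the other true atoms, (i) and closeness to $\hat g_0$ give $\Phi\le-\rho^2/2$. Outside these neighborhoods, $\Phi\le-c$ once $\mathcal U$ is small enough. □

LEMMA 4.2. *There is a constant $\kappa>0$ such that, almost surely, the function $Z_N(\theta)=P_Nh_\theta/(\kappa r_N)$ satisfies $Z_N\in\mathcal U$ and $\beta(Z_N)^4\le r_N^2$ for infinitely many $N$.*

*Proof.* Choose $\eta>0$ so small that $\hat g_1\pm\eta\hat g_2$ lie inside $\mathcal U$. Define

$$\gamma(t)=\kappa\sqrt{t/2}\,\big(g_1+\eta(t-\tfrac34)g_2\big),\qquad\tfrac12\le t\le1,$$

and extend it linearly to $\gamma(0)=0$. For small $\kappa$ we have $\int\|\gamma'\|^2\le1$. By Strassen's law for (2.2), almost surely there is a sequence $N\to\infty$ along which

$$\max_{N/2\le n\le N}\big\|Z_n-\hat g_1-\eta(n/N-\tfrac34)\hat g_2\big\|_{C^4}\to0 .$$

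On these blocks $Z_n$ stays in $\mathcal U$ and $\beta(Z_n)$ changes sign. A single step satisfies

$$\|Z_{n+1}-Z_n\|_{C^4}\le C\,\frac{F(x^{(n+1)})}{nr_n}+\frac Cn=o(n^{-1/4}).$$

At a sign change we therefore have $\beta(Z_n)^4=o(1/n)$. □

*Proof of Theorem 3.1 (ii).* Take a large $N$ from Lemma 4.2 and put $\sigma=\kappa r$. Let $s,v,\psi,\Phi$ correspond to $Z_N$. For every $G$,

$$Q_N(G)=\tfrac12\sigma^2\|\psi\|^2+\sigma\int\Phi\,dG-\tfrac12\|h_G-\sigma\psi\|^2.\tag{4.6}$$

We first construct the even split. Write $s=\sum_i(a_ih_{\xi_i}+b_i\cdot\nabla h_{\xi_i})$ with $\sum_ia_i=0$, and put $w_i'=w_i+\sigma a_i$. For $i\ge2$, let $G^*$ have weight $w_i'$ at $\xi_i+\sigma b_i/w_i'$. Let it also have weight $w_1'/2$ at each of

$$\sigma b_1/w_1'\pm\sqrt{\sigma/w_1'}\;v .$$

It has $K_0+1\le K$ atoms. In Taylor's formula the terms of order $\sigma^{1/2}$ and $\sigma^{3/2}$ cancel by symmetry. Hence $\|h_{G^*}-\sigma\psi\|=O(r^2)$, and Lemma 4.1 (i) gives $\int\Phi\,dG^*=O(r^2)$.

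Suppose a solution $G$ has $n_\epsilon(G)=K_0$. By (4.6) and Lemmas 3.2 and 4.1 (iii),

$$L_N(G^*)-L_N(G)\ge cr\int\rho^4dG+\tfrac12\|h_G-\sigma\psi\|^2-Cr^3.\tag{4.7}$$

We claim that the first two terms on the right sum to at least $cr^3/(r+\epsilon)$. Let $g_*$ be the function from the proof of Lemma 3.1. The claim is clear if $\|h_G-\sigma\psi\|\ge\sigma/(4\|g_*\|)$. Otherwise, since $\langle g_*,\psi\rangle=|v|^2\ge\frac12$,

$$C\int\rho^2dG\ge\langle g_*,h_G\rangle\ge\sigma/4 .$$

Let $W$ be the contribution of the light components to $\int\rho^2dG$. Each cell contains exactly one heavy atom, of weight at least $w_*/4$. By the first-moment bound in (3.3), this atom is within $C(r+\sqrt W)$ of $\xi_i$. Thus $\int\rho^2dG\le C(r^2+W)$, and so $W\ge cr$.

This is impossible if $\epsilon=0$. If $\epsilon>0$, the light components have total weight at most $K\epsilon$, and the Cauchy–Schwarz inequality gives

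$$\int\rho^4dG\ge\frac{W^2}{K\epsilon}\ge\frac{cr^2}{\epsilon}.$$

The claim follows. For small $\epsilon_0$ and large $N$, the term $Cr^3$ in (4.7) is absorbed, and $L_N(G^*)-L_N(G)\ge cr^3/(r+\epsilon)$. This exceeds $\tau$ if $c_1$ is small. Since $n_\epsilon(G^*)\le K_0+1$, this contradicts the optimality of $G$. Lemma 3.2 (iii) excludes $n_\epsilon(G)<K_0$. □

## 5 Gaussian mixtures with unknown variances

We now take $p_\theta=\phi_\theta$, the univariate Gaussian density with $\theta=(\text{mean},\text{variance})$. Here $\Theta$ is any compact rectangle in $\mathbb R\times(0,\infty)$. The heat equation makes (A2) false, and (A1) may fail too. Several components can now cancel each other to high order, so we replace a whole cluster of atoms at once.

**5.1 Heat moments.** For $\theta=(\mu,v)\in\mathbb R^2$, define

$$e^{\mu z+vz^2/2}=\sum_{n\ge0}H_n(\theta)\frac{z^n}{n!},\qquad t(\theta)=|\mu|+|v|^{1/2},\qquad m_n(\nu)=\int H_n\,d\nu .$$

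Under the dilation $(\mu,v)\mapsto(\lambda\mu,\lambda^2v)$, $t$ has degree one and $H_n$ has degree $n$. Taylor's formula in $\lambda$ gives, for $\xi,\xi+\theta\in\Theta$,

$$\phi_{\xi+\theta}=\sum_{n=0}^{j}H_n(\theta)\frac{(-1)^n\phi_\xi^{(n)}}{n!}+E_j,\qquad\|E_j\|_1\le Ct(\theta)^{j+1}.\tag{5.8}$$

The remainder involves $x$-derivatives of order at most $2j+2$ of intermediate Gaussian densities. If $B\ge1$, $|x|\le B$ and $t(\theta)\le1/B$, these densities are comparable to $\phi_\xi(x)$. In that case

$$|E_j(x)|\le Ct(\theta)^{j+1}B^{2j+2}\phi_\xi(x),\qquad\phi_{\xi+\theta}(x)\ge c\,\phi_\xi(x).\tag{5.9}$$

The next three lemmas build on known ideas. The sign-change argument is that of Kalai, Moitra and Valiant [10]. The case of Lemma 5.2 in which the moments vanish appears in [21]. For inverse bounds related to Lemma 5.3, see [6, 7]. We include proofs because we need uniformity over arbitrarily small weights.

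LEMMA 5.1. *For polynomials $q_0,\dots,q_j$ and Gaussian densities $\phi_0,\dots,\phi_j$, the function $\sum_lq_l\phi_l$ has at most $2j+\sum_l\deg q_l$ sign changes. If the densities are distinct, it vanishes identically only when all $q_l$ do.*

*Proof.* The second statement follows by comparing growth at $+\infty$. For the first we use induction on $j$, the case $j=0$ being clear. A bound on sign changes survives pointwise limits, so we may assume that the variance $v_j$ of $\phi_j$ is strictly the smallest.

Write each $q_l\phi_l$ as a combination of derivatives of $\phi_l$ up to order $\deg q_l$. The terms with $l<j$ then sum to $g*\phi_{(0,v_j)}$, where $g$ has the same form with $j$ terms. By finite differences, the last term is a pointwise limit of functions $\omega*\phi_{(0,v_j)}$. Here $\omega$ is a signed measure on $\deg q_j+1$ points in an interval shrinking to a point.

Replace $g\,dx$ on that interval by $\omega$. This adds at most $\deg q_j+2$ sign changes, and Gaussian convolution adds none [11]. Letting the interval shrink completes the induction. □

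LEMMA 5.2. *If a finite positive measure $\nu$ is supported on at most $k$ points, all with $t\le T$, then*

$$\int t^{2k}d\nu\le C_k\sum_{n=1}^{2k}T^{2k-n}|m_n(\nu)| .$$

*Proof.* We use induction on $k$, starting from the zero measure. By dilation we may assume that $T=1$ and that some atom has $t=1$. Suppose the ratio of the sum to the integral tends to zero along a sequence. Pass to a subsequence along which the atoms converge. Write $\nu=\nu'+\nu''$, where $\nu'$ consists of the $j\le k-1$ atoms that tend to $0$. Rescale the weights so that

$$\nu''(\mathbb R^2)+\sum_{n=1}^{2j}|m_n(\nu')|=1.\tag{5.10}$$

By induction, $\int t^{2j}d\nu'=O(1)$. Hence $m_n(\nu')\to0$ for $n>2j$, and $\int t^{2k}d\nu=O(1)$. It follows that $m_n(\nu)\to0$ for $1\le n\le2k$.

Along a further subsequence, $\nu''\to\omega$ and $m_n(\nu')\to c_n$ for $1\le n\le2j$. Put $c_0=-\omega(\mathbb R^2)$ and

$$f=\int\phi_{(\mu,2+v)}\,d\omega(\mu,v)+\sum_{n=0}^{2j}c_n\frac{(-1)^n\phi_{(0,2)}^{(n)}}{n!}.$$

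The Laplace transform of $f$ is $O(z^{2k+1})$ at zero, so $f$ is orthogonal to all polynomials of degree at most $2k$. By Lemma 5.1, it has at most $2(k-j)+2j=2k$ sign changes. Some nonzero polynomial $q$ of degree at most $2k$ therefore satisfies $qf\ge0$, which forces $f=0$. Since $\omega$ has no atom at $0$, both $\omega$ and all $c_n$ vanish. This contradicts (5.10). □

Let $G_i$ be the restriction of $G$ to $V_i$, translated by $-\xi_i$.

LEMMA 5.3. *Every $K$-component model satisfies*

$$D(G)\equiv\sum_i\Big(|G(V_i)-w_i|+\sum_{n=1}^{2K}|m_n(G_i)|\Big)\le C\|f_G-f_0\|_1 .$$

*Proof.* Suppose $\|f_G-f_0\|_1/D\to0$ along a sequence. We may assume that each atom stays in one cell and converges. Write $G_i=G_i'+G_i''$, where $G_i'$ contains the atoms tending to $0$.

By Lemma 5.2, $\int t^{2K}dG_i\le CD$. Thus $G_i''$ has mass $O(D)$, and $\int t^{2K+1}dG_i'=o(D)$. The quantities $m_0(G_i')-w_i$ and $m_n(G_i')$, for $1\le n\le2K$, are then $O(D)$.

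Divide these quantities and the weights of $G_i''$ by $D$, and pass to limits. By (5.8), $(f_G-f_0)/D$ converges in $L^1$ to $\sum_iq_i\phi_{\xi_i}+\int\phi_\theta\,d\omega$. Here the $q_i$ are polynomials, and $\omega$ is positive with finite support avoiding the $\xi_i$. This function is zero, so by Lemma 5.1 all the limits vanish. Hence $D=o(D)$, a contradiction. □

**5.2 Moment matching with prescribed weights.** The key fact is that the weights of a cluster can be chosen freely without changing its first $2k$ heat moments. Complex solutions of this system were counted in [15]. We need a real solution for every right-hand side.

LEMMA 5.4. *For any $\pi_1,\dots,\pi_k>0$, the map*

$$\Psi:(\mathbb R^2)^k\to\mathbb R^{2k},\qquad\Psi(\theta_1,\dots,\theta_k)=\Big(\sum_j\pi_jH_n(\theta_j)\Big)_{n=1}^{2k},$$

*has Brouwer degree $k!$ at its only zero, the origin. In particular, it is onto.*

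*Proof.* By Lemma 5.2 the origin is the only zero, so the degree does not depend on the weights. If the degree is nonzero, the image contains a neighborhood of $0$, and by dilation it is all of $\mathbb R^{2k}$.

First consider $b=(H_{2k-1},H_{2k})$ on $\mathbb R^2$. The recurrence $H_{n+1}=\mu H_n+nvH_{n-1}$ shows that $b$ vanishes only at $0$. A solution of $b=(1,0)$ has $v<0$, since otherwise $H_{2k}$ is a positive even moment. The polynomials $H_n(\cdot,-1)$ are the Hermite polynomials $\mathrm{He}_n$. The zeros of $\mathrm{He}_{2k}$ form $k$ opposite pairs, and $\mathrm{He}_{2k-1}$ is odd. By dilation there are therefore exactly $k$ solutions.

The identities $\partial_\mu H_n=nH_{n-1}$ and $\mu\partial_\mu H_n+2v\partial_vH_n=nH_n$ give $2v\det Db=-2k(2k-1)$ at each solution. All these Jacobians are positive, so $b$ has degree $k$. This settles $k=1$.

For $k\ge2$, take the weights $(1,\dots,1,s)$ with $s$ small. Let $U\in\mathbb R^{2k-2}$ and $W\in\mathbb R^2$ be the contributions of $\theta_1,\dots,\theta_{k-1}$ to the first $2k-2$ and the last two coordinates. Put $a=(H_1,\dots,H_{2k-2})$ and

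$$\Psi_\lambda=\big(U+\lambda s\,a(\theta_k),\ \lambda W+s\,b(\theta_k)\big),\qquad0\le\lambda\le1 .$$

Suppose $\Psi_\lambda=0$ at a point with $\max_jt(\theta_j)=1$, and let $T=\max_{j<k}t(\theta_j)$. Lemma 5.2 gives $T^{2k-2}\le C|U|\le Cs$. For small $s$ we must then have $t(\theta_k)=1$, and

$$cs\le s|b(\theta_k)|\le|W|\le CT^{2k-1}\le Cs^{1+1/(2k-2)} .$$

This is impossible for small $s$. Hence $\Psi=\Psi_1$ has the degree of the product map $\Psi_0$, which is $(k-1)!\cdot k$ by induction. □

**5.3 Consistency with a vanishing penalty.** Put $\bar r=\sqrt{\ln N/N}$. Let $B$ be a constant multiple of $\sqrt{\ln N}$ such that every $\phi_\theta$, $\theta\in\Theta$, has mass at most $N^{-3}$ outside $[-B,B]$.

LEMMA 5.5. *Almost surely, for all large $N$, the sample lies in $[-B,B]$, and all $K$-component models $G,G'$ satisfy*

$$L_N(G)\le C\bar r^2-\tfrac14\|f_G-f_0\|_1^2,\qquad|(P_N-P)\chi|\le C\bar r\|\chi\|_\infty+N^{-2},$$

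*where $\chi=(f_{G'}/f_G-1)\mathbf 1_{[-B,B]}$.*

*Proof.* The sample leaves $[-B,B]$ with probability at most $N^{-2}$. For fixed $G$,

$$\mathbb E\,e^{NL_N(G)/2}=\Big(\int\sqrt{f_Gf_0}\Big)^N\le e^{-N\|f_G-f_0\|_1^2/8}.$$

For fixed $G,G'$ and any prescribed $A$, Markov's and Hoeffding's inequalities thus give the two bounds with failure probability $O(N^{-A})$, provided $C$ is large.

On $[-B,B]$ all densities exceed a fixed negative power of $N$. Every quantity in the lemma is therefore Lipschitz in the parameters, with a constant polynomial in $N$. A union bound over a sufficiently fine grid of polynomial size, followed by the Borel–Cantelli lemma, finishes the proof. □

THEOREM 5.1. *Consider univariate Gaussian mixtures on any compact rectangle $\Theta$, with any fixed $K>K_0$. Let $0<a<\frac12$ and $0<\gamma<(1-2a)(2K+2)^{-K}$. Suppose $\tau_N\to0$ and, for large $N$,*

$$N^{-a}\le\epsilon_N\le\frac{w_*}{4K},\qquad N\tau_N\ge N^{-\gamma}.$$

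*Then (2.1) is strongly consistent.*

*Proof.* Let $G$ be a solution. Argue as in Lemma 3.2 (iii), now using Lemmas 5.3 and 5.5. Eventually every cell contains a heavy atom, $L_N(G)\ge0$, and

$$\|f_G-f_0\|_1+D(G)+\sum_i\int t^{2K}dG_i\le C\bar r.\tag{5.11}$$

Suppose that some $G_i$ has two heavy atoms.

We first isolate a cluster. Put $\zeta=\bar r/\epsilon$, $M=2K+2$ and $R_l=\zeta^{M^{-l}}$ for $1\le l\le K$. All $R_l$ tend to zero polynomially. By (5.11), the heavy atoms of $G_i$ have $t\le C\zeta^{1/(2K)}\le R_1$. There are at most $K-2$ other atoms, so one of the $K-1$ intervals $(R_l,R_{l+1}]$ contains the $t$-value of no atom. Write this interval as $(R^M,R]$. Then $\zeta\le R^{M^2}$, and so

$$\zeta R^{-2K}=o(R^{2KM}).\tag{5.12}$$

Let $\nu$ consist of the $k\ge2$ components of $G_i$ with $t\le R^M$. By (5.11), the others have total weight at most $C\bar rR^{-2K}=o(1)$. Thus $\nu$ has mass at least $w_*/2$, and

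$$|m_n(\nu)|\le C\bar rR^{-2K},\qquad1\le n\le2k.\tag{5.13}$$

Next we replace the cluster. Give $k-1$ components the weight $\epsilon/K$, and give the remaining mass of $\nu$ to the last one. By Lemma 5.4 there is a measure $\nu'$ with these weights and with $m_n(\nu')=m_n(\nu)$ for $0\le n\le2k$.

Let $T$ be the largest $t$-value of its atoms. If $T\ge1$, Lemma 5.2 and (5.13) give $1\le C\zeta R^{-2K}$, contrary to (5.12). Hence $T<1$, and the same lemma gives $T^{2K}\le T^{2k}\le C\zeta R^{-2K}$. By (5.12), $T\le R^M$. Replacing $\nu$ with $\nu'$ therefore gives a feasible model $G'$ with fewer heavy components.

It remains to bound the loss of likelihood. By Lemma 5.2 and (5.13),

$$\int t^{2k+1}d(\nu+\nu')\le CR^M\bar rR^{-2K}=C\bar rR^2 .$$

In the expansion (5.8) of $f_{G'}-f_G$, all terms up to order $2k$ cancel. By (5.9), $f_G\ge c\phi_{\xi_i}$ on $[-B,B]$, and

$$\|\chi\|_\infty\le\eta\equiv C\bar rR^2B^{4K+2}=o(\bar r).$$

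Moreover,

$$|P\chi|\le\Big|\int\chi\,(f_0-f_G)\Big|+\Big|\int_{-B}^B(f_{G'}-f_G)\Big|\le C\bar r\eta+N^{-3}.$$

Lemma 5.5 now gives $L_N(G')-L_N(G)\ge P_N\chi-\eta^2\ge-C\bar r\eta-CN^{-2}$. Since $R\le R_K$,

$$N\big(L_N(G)-L_N(G')\big)\le(\ln N)^CN^{-(1-2a)M^{-K}}+C/N=o(N^{-\gamma}).$$

The penalty saved is at least $N^{-\gamma}$, which contradicts the optimality of $G$. □

**5.4 Common variance.** The light components above were free to choose their own variances. The following example shows that this freedom matters.

THEOREM 5.2. *Let $K=2$ and $f_0=\phi_{(0,1)}$, and let all variances in $\Theta$ be less than $4/3$. Require the two components in (2.1) to share one unknown variance. If $\epsilon_N\le1/8$ and $\limsup N\tau_N/\ln\ln N<1$, then (2.1) overestimates infinitely often.*

*Proof.* The bound on the variances gives (A1). If $u$ solves $\partial_vu=\frac12\partial_\mu^2u$, then at $\xi=(0,1)$,

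$$u(\xi+\theta)=\sum_{n\le3}\partial_\mu^nu(\xi)\frac{H_n(\theta)}{n!}+O\big(\|u\|_{C^4}\,t(\theta)^4\big).$$

Lemmas 5.2 and 5.3, with $\|f_G-f_0\|_1\le\|h_G\|$, therefore give (3.4) for all such $u$, and the mass bound in (3.3) is trivial here. The proof of Lemma 3.2 applies (3.4) only to solutions of this equation, so that lemma remains valid.

Let $g=-\mathrm{He}_4/\sqrt{12}$, so that $\|g\|^2=2$. By Strassen's law, almost surely $P_Nh_\theta/r\to\hat g$ in $C^4$ along a subsequence. Along it, uniformly over $\|h_G\|\le Cr$,

$$L_N(G)=r\langle g,h_G\rangle-\tfrac12\|h_G\|^2+o(r^2).$$

Suppose a solution $G$ has a weight $\pi\le1/8$. The fourth cumulant of $f_G$ is

$$\pi(1-\pi)\big(1-6\pi(1-\pi)\big)(\mu_1-\mu_2)^4\ge0 .$$

Since $m_n(G_1)=\langle\mathrm{He}_n,h_G\rangle=O(r)$ for $1\le n\le4$, this cumulant equals $\langle\mathrm{He}_4,h_G\rangle+O(r^2)$. Hence $L_N(G)\le o(r^2)$.

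Now let $G^*$ be the equal mixture of $\phi_{(s,1-s^2)}$ and $\phi_{(-s,1-s^2)}$ with $s^4=\sqrt{12}\,r$. Then $h_{G^*}=-s^4\mathrm{He}_4/12+o(s^4)=rg+o(r)$ in $L^2(P)$. Thus $L_N(G^*)=r^2+o(r^2)$, which exceeds $L_N(G)+\tau$. This is a contradiction. □

## 6 Conclusions

The threshold in an ε-sparse mixture model changes how much regularization is needed. For smooth, strongly identifiable families we determined the minimal penalty up to constants for every small threshold. It falls from $\ln\ln N$ at $\epsilon=0$ to $(\ln\ln N)^{3/2}/(\epsilon\sqrt N)$ at fixed $\epsilon$. A vanishing penalty also suffices for univariate Gaussian components with free variances, but it can fail with a common variance.

These results concern global maximizers of the likelihood criterion, and do not cover the iterates of EM or variational Bayes. We do not claim that the exponent in Theorem 5.1 is sharp. Multivariate Gaussian components with unknown covariances remain open.
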